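\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\st}{{\rm st}(d,K)}
\newcommand{\PD}{\operatorname{PD}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nuc}[1]{\|#1\|_*}
\newcommand{\Fm}{F^{\max}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bs}{\mathbf s}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\ii}{\mathrm i}
\newcommand{\V}{\mathcal V}

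\title{Polynomial-Step Convergence of a Lazy Non-Greedy Algorithm for $L_1$-Norm PCA of Normalized Data, and a Plank Theorem for Orthonormal Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-greedy algorithm (NGA) for $L_1$-norm PCA with $K$ components is known to find a stationary point in finitely many steps, but the known bound depends on a margin of the iterates that can be exponentially small. We show that a slight change makes the number of steps polynomial when the samples have comparable norms. Suppose that each sign that is wrong or tied is flipped only with probability $1/2$. Then, on any $n$ unit-norm samples and from any initial sign matrix, the algorithm stops at an exact local maximizer after at most $Kn^2$ steps in expectation. No rank or genericity assumption is needed. For nonzero samples of unequal norms, the bound is multiplied by the squared ratio of the mean norm to the smallest norm.

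The exponent $2$ is optimal. For each fixed $K$ there are unit-norm data and an initializer for which every method that alternates polar decompositions with ascent updates of the signs needs $\Omega(n^2/\log^2 n)$ steps. Without the random flips, or without control of the norms, the number of steps can be exponential already for $K=1$.

The upper bound rests on the strong convexity of the squared nuclear norm along rank-one directions. The same property gives a sharp plank theorem: if finitely many origin-symmetric open planks in $\R^d$ have total width at most $2/\sqrt K$, where $K\le d$, then some $K$ orthonormal vectors avoid all of them.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) reduces the dimension of a data set by maximizing a sum of squared projections, and the squares give outliers a large influence. $L_1$-norm PCA uses absolute values instead. Given samples $X=[\bx_1,\ldots,\bx_n]\in\R^{d\times n}$, it asks for orthonormal vectors $\bu_1,\ldots,\bu_K$ that maximize $\sum_{i,j}|\bx_i^\top\bu_j|$. The problem is NP-hard even for $K=1$ \cite{mccoy}. It can be approximated within a constant factor by semidefinite programming \cite{mccoy,nrv}, and solved exactly in time $O(n^{dK-K+1})$ \cite{mark14}. In practice one runs a cheap iterative method until it stops.

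The basic method is the non-greedy algorithm (NGA) of Nie et al.\ \cite{nie}, which extends Kwak's iteration for $K=1$ \cite{kwak}. It alternates between taking the signs of the projections and computing a polar decomposition. For $K=d$ it is also the iterative quantization method used in hashing \cite{itq}. Later methods include bit flipping \cite{mark17}, which terminates finitely, a finitely terminating kernel method for $K=1$ \cite{kim}, and the proximal extrapolated method PAMe \cite{wls}, which converges linearly under conditions on its parameters.

Our starting point is the work of Yang \cite{yang}, who proved that NGA reaches a point satisfying a first-order condition (a FOC point) in finitely many steps. The bound stated there is $\lceil \Fm/\tau_0\rceil$. Here $\Fm$ is the optimal value, and the margin $\tau_0$ is the least nonzero $|\bx_i^\top\bu_j|$ met during the run. Yang also studied a variant, $S$-PNGA, with a proximal parameter $\tau$ and the bound $\lceil 2\Fm/\tau\rceil$. Its output is guaranteed to be a FOC point when $\tau$ is below the margin of that same output. Two questions remain. Can an iteration as simple as NGA stop at an exact solution after a number of steps that is polynomial in $n$ and $K$? And how large a margin can be guaranteed in advance?

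We answer both for samples of comparable norms. Throughout, the samples are nonzero (zero samples can be deleted), and
\[
r:=\min_i\|\bx_i\|,\qquad \kappa:=\frac{1}{nr}\sum_{i=1}^n\|\bx_i\|.
\]
Thus $\kappa=1$ for normalized data. Our results are as follows.

1. The lazy algorithm L-NGA flips each wrong or tied sign independently with probability $1/2$, and is otherwise the same as NGA. For every $K\le d$, it stops at a local maximizer after at most $\kappa^2Kn^2$ steps in expectation (Theorem \ref{th:main} and Corollary \ref{cor:normalized}). Any fixed probability in $(0,1)$ gives the same order. It follows that for $d\ge3$ the smoothed complexity is polynomial jointly in $n$, $K$ and the inverse noise level (Corollary \ref{cor:smoothed}). A deterministic version updates one sample at a time (Theorem \ref{th:row}).

2. For every fixed $K$, this bound is optimal up to a factor $O(\log^2n)$ on normalized data, among all rules that update the signs without decreasing the bilinear objective. The lower bound also covers bit flipping (Theorem \ref{th:lower}).

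3. Neither ingredient of the upper bound can be dropped. For $K=1$, NGA itself can take exponentially many steps on normalized data, and so can L-NGA when $\kappa$ is unrestricted (Proposition \ref{prop:exp}).

4. Every global maximizer satisfies $|\bx_i^\top\bu_j|\ge\|\bx_i\|^2/\Fm$ for all $i,j$, and so does every stopping point of bit flipping (Theorem \ref{th:margin}). For normalized data this margin is at least $1/(n\sqrt K)$, which is the best possible order. A version of L-NGA attains a quarter of it. The weighted form of the estimate is a sharp plank theorem for orthonormal frames (Theorem \ref{th:plank}).

Table \ref{tab} collects the step bounds for normalized data.

\begin{table}[htbp]
\centering\small
\caption{Worst-case step bounds for $n$ unit-norm samples. No rank assumption is made.}\label{tab}
\medskip
\begin{tabular}{lllll}
\toprule
Algorithm & Components & Steps & Point reached & Result\\
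\midrule
L-NGA & any $K$ & $\le Kn^2$ in expectation & local maximizer & Cor.\ \ref{cor:normalized}\\
Row-wise NGA & any $K$ & $\le Kn^2/4$ & local maximizer & Thm.\ \ref{th:row}\\
Any admissible rule & fixed $K$ & $\Omega(n^2/\log^2n)$ & KKT point & Thm.\ \ref{th:lower}\\
NGA & $K=1$ & $2^{\Omega(n)}$ & KKT point & Prop.\ \ref{prop:exp}\\
\bottomrule
\end{tabular}
\end{table}

As far as we know, no bound polynomial in $n$ and $K$ was available for reaching an exact FOC point when $K\ge2$, even on normalized data. Wang, Liu and So \cite{wls} also remarked that it was unclear whether the output of bit flipping satisfies any optimality condition. Theorem \ref{th:margin} shows that it is a local maximizer for every $K$.

Several ideas used here have earlier sources. For $K=1$, the effect of one sign flip is found by expanding a square. This is the calculation behind Bang's lemma \cite{bang} and the analysis of bit flipping in \cite{mark17}, and the $K=1$ cases of Theorems \ref{th:row}, \ref{th:margin} and \ref{th:plank} reduce to it. Bang's method was extended to normed spaces by K.~Ball \cite{kball}, and to matrices of bounded operator norm by Lust-Piquard \cite{lp}. Our replacement for the expansion of a square is a rank-one convexity property of a kind familiar in nonlinear elasticity \cite{jball}. For $k$-means, Har-Peled and Sadri \cite{hps} gave variants of Lloyd's method with step bounds polynomial in the number of points and their spread. Their ``lazy'' variant ignores small violations, whereas ours postpones flips at random. The construction for Theorem \ref{th:lower} is inspired by the winding valley of Nesterov's Chebyshev--Rosenbrock function \cite{jarre}. Proposition \ref{prop:exp} adapts the classical counters for symmetric threshold networks \cite{goles,haken}, and is included only to justify our assumptions.

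Section \ref{sec:pre} proves the rank-one inequality and recalls the optimality conditions. Section \ref{sec:alg} gives the algorithms and the upper bounds, Section \ref{sec:lower} the lower bounds, and Section \ref{sec:plank} the margin estimates. Section \ref{sec:con} concludes.

\emph{Notation.} Vectors are bold lowercase letters, and $\be_j$ is the $j$th coordinate vector. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\nuc{\cdot}$ for the nuclear norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, as is the function $\sgn$. For $K\le d$, $\st=\{U\in\R^{d\times K}\mid U^\top U=I\}$ is the Stiefel manifold, and $\bu_j$ is the $j$th column of $U$. The smallest of the $K$ singular values of $Z\in\R^{d\times K}$ is $\sigma_{\min}(Z)$.

\section{Preliminaries}\label{sec:pre}

\subsection{Polar decomposition}

Every $Z\in\R^{d\times K}$ has a polar decomposition $Z=UH$, with $U\in\st$ and $H$ symmetric positive semidefinite. We write $U=\PD(Z)$ for any such factor $U$. It need not be unique, and all our results hold for every choice. We use two known facts.

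\begin{proposition}[see \cite{higham} and {\cite[Section 2.1]{yang}}]\label{prop:pd}
Let $Z\in\R^{d\times K}$.
\begin{enumerate}
\item $\max_{V\in\st}\ip{Z}{V}=\nuc{Z}$, and the maximizers are exactly the factors $\PD(Z)$.
\item If $U=\PD(Z)$, then $\ip{Z}{U-V}\ge\frac12\sigma_{\min}(Z)\|U-V\|_F^2$ for all $V\in\st$.
\end{enumerate}
\end{proposition}

The next inequality is the basis of our upper bounds. It involves no singular value of $Z$ individually, which is why no rank assumption will be needed.

\begin{lemma}[Rank-one inequality]\label{lem:key}
Let $U=\PD(Z)$, and let $A\in\R^{d\times K}$ have rank at most one. Then
\begin{equation}\label{eq:key}
\nuc{Z+A}^2\ \ge\ \nuc{Z}^2+2\nuc{Z}\ip{U}{A}+\|A\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $d=1$, then $K=1$ and \eqref{eq:key} is an identity. Let $d\ge2$ and write $A=\bx\by^\top$ with $\|\by\|=1$. Put $\bu=U\by$, and choose a unit vector $\bv\perp\bu$ such that $\bx=a\bu+b\bv$ for some $a,b\in\R$. Then $\ip UA=a$ and $\|A\|_F^2=a^2+b^2$.

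The matrix $M=ZU^\top=UHU^\top$ is symmetric positive semidefinite with trace $f:=\nuc Z$. Hence $B:=\bu^\top M\bu+\bv^\top M\bv$ lies in $[0,f]$. Consider the plane rotation
\[
R_t=I+(\cos t-1)(\bu\bu^\top+\bv\bv^\top)+\sin t\,(\bv\bu^\top-\bu\bv^\top).
\]
Since $R_tU\in\st$ and $M$ is symmetric,
\[
\nuc{Z+A}\ge\ip{Z+A}{R_tU}=\ip{M}{R_t}+\bx^\top R_t\bu=f-B+(B+a)\cos t+b\sin t .
\]
Maximizing over $t$ and using the triangle inequality in $\R^2$, we get
\[
\nuc{Z+A}\ge (f-B)+\sqrt{(B+a)^2+b^2}\ge\sqrt{(f+a)^2+b^2}.
\]
Squaring gives \eqref{eq:key}.
\end{proof}

\begin{remark}
The lemma says that $\nuc{Z}^2-\|Z\|_F^2$ is convex along rank-one lines. This can also be seen from polyconvexity \cite{jball}, since the function is twice the nuclear norm of the matrix of $2\times2$ minors of $Z$. The rank condition is necessary: \eqref{eq:key} fails for $Z=I_2$ and $A={\rm diag}(1,-1)$.
\end{remark}

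A step of NGA is in general not a rank-one change. Independence allows us to use the lemma nevertheless.

\begin{corollary}\label{cor:random}
Let $A_1,\ldots,A_q\in\R^{d\times K}$ have rank at most one, and let $\zeta_1,\ldots,\zeta_q$ be independent bounded random variables with mean zero. Then, for every $Z\in\R^{d\times K}$,
\[
\E\Big\|Z+\sum_{l=1}^q\zeta_lA_l\Big\|_*^2\ \ge\ \nuc Z^2+\sum_{l=1}^q\E\zeta_l^2\,\|A_l\|_F^2 .
\]
\end{corollary}

\begin{proof}
Condition on $\zeta_1,\ldots,\zeta_{q-1}$, and apply Lemma \ref{lem:key} to the matrix $Z+\sum_{l<q}\zeta_lA_l$ and the increment $\zeta_qA_q$. The middle term of \eqref{eq:key} has conditional mean zero. The claim follows by induction on $q$.
\end{proof}

\subsection{$L_1$-norm PCA and its optimality conditions}

The problem is
\begin{equation}\label{eq:prob}
\Fm:=\max_{U\in\st}F(U),\qquad F(U):=\|X^\top U\|_1=\max_{S\in\{\pm1\}^{n\times K}}\ip{XS}{U}.
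\end{equation}
We exchange the two maxima, and write $XS$ as a sum of $n$ rank-one matrices, one for each sample. This gives
\begin{equation}\label{eq:Fmax}
\Fm=\max_{S\in\{\pm1\}^{n\times K}}\nuc{XS}\ \le\ \sqrt K\sum_{i=1}^n\|\bx_i\|=\kappa\, r\,n\sqrt K .
\end{equation}

Call $S$ a \emph{subgradient at $U$} if $\|S\|_\infty\le1$ and $S_{ij}\bx_i^\top\bu_j=|\bx_i^\top\bu_j|$ for all $i,j$. As in \cite{yang}, $U\in\st$ is a \emph{KKT point} if $XS=U\Lambda$ for some subgradient $S$ at $U$ and some symmetric $\Lambda$. It is a \emph{FOC point} if $\Lambda$ can be taken positive semidefinite, that is, if $U=\PD(XS)$. A FOC point need not be a local maximizer, but the following stronger condition suffices.

\begin{lemma}\label{lem:local}
Let $S\in\{\pm1\}^{n\times K}$ and $U=\PD(XS)$, and suppose that $S_{ij}\bx_i^\top\bu_j>0$ for all $i,j$. Then $U$ is a FOC point and a local maximizer of \eqref{eq:prob}. More precisely, $F(V)\le F(U)$ for all $V\in\st$ with
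\[
\max_j\|\bv_j-\bu_j\|\le\min_{i,j}\frac{|\bx_i^\top\bu_j|}{\|\bx_i\|}.
\]
\end{lemma}

\begin{proof}
The matrix $S$ is a subgradient at $U$ and at every such $V$. Hence $U$ is a FOC point, and $F(V)=\ip{XS}{V}\le\ip{XS}{U}=F(U)$.
\end{proof}

\section{The Lazy Non-Greedy Algorithm and Polynomial-Step Convergence}\label{sec:alg}

We index NGA as follows:
\[
U^k=\PD(XS^k),\qquad S^{k+1}=\sgn(X^\top U^k).
\]
As long as no projection vanishes, it flips exactly the signs with $S^k_{ij}\bx_i^\top\bu^k_j<0$. The lazy version has a flip probability $p$ and an optional margin parameter $\theta\ge0$. It starts from any $S^0\in\{\pm1\}^{n\times K}$.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
{\bf (L-NGA)} For $k=0,1,2,\ldots$:
\begin{enumerate}
\item Compute $U^k=\PD(XS^k)$ and $f_k=\ip{XS^k}{U^k}=\nuc{XS^k}$.
\item Let $\V^k=\{(i,j)\mid f_k\,S^k_{ij}\,\bx_i^\top\bu_j^k\le\theta\|\bx_i\|^2\}$. Stop if $\V^k$ is empty.
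\item Obtain $S^{k+1}$ from $S^k$ by flipping each entry in $\V^k$ independently with probability $p$.
\end{enumerate}
\end{minipage}}
\end{center}

An iteration costs $O(ndK+dK^2)$, as for NGA. The choice $p=1$, $\theta=0$ gives NGA, up to the treatment of zero projections. The $S$-PNGA of \cite{yang} uses the update $\sgn(\tau S^k+X^\top U^k)$, which keeps signs that are slightly wrong. A positive $\theta$ acts like a negative $\tau$: it also challenges signs that are only barely right.

\subsection{Polynomial-step convergence of L-NGA}

\begin{theorem}[Convergence of L-NGA]\label{th:main}
Let the samples be nonzero, $1\le K\le d$, $0<p<1$ and $0\le\theta<1-p$. Let $T$ be the index at which L-NGA stops. For every $S^0\in\{\pm1\}^{n\times K}$:
\begin{enumerate}
\item The expected number of steps satisfies
\[
\E T\ \le\ \frac{(\Fm)^2}{4p(1-p-\theta)\,r^2}\ \le\ \frac{\kappa^2Kn^2}{4p(1-p-\theta)} .
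\]
\item The output $U^T$ is a FOC point and a local maximizer of \eqref{eq:prob}, and
\[
|\bx_i^\top\bu_j^T|>\theta\,\|\bx_i\|^2/\Fm\qquad\text{for all } i,j .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1. Condition on the run up to the choice of $U^k$, and suppose that $k<T$. For $(i,j)\in\V^k$, let $A_{ij}=-2S^k_{ij}\bx_i\be_j^\top$, and let $\xi_{ij}\in\{0,1\}$ indicate whether this entry is flipped. Put $w_k=\sum_{(i,j)\in\V^k}\|\bx_i\|^2$, so that $w_k\ge r^2$. With all sums taken over $\V^k$,
\[
XS^{k+1}=\bar Z+\sum(\xi_{ij}-p)A_{ij},\qquad\text{where}\quad \bar Z=XS^k+p\sum A_{ij}.
\]
By the definition of $\V^k$, we have $f_k\ip{A_{ij}}{U^k}\ge-2\theta\|\bx_i\|^2$. Therefore
\[
\nuc{\bar Z}^2\ge\ip{\bar Z}{U^k}^2=\Big(f_k+p\sum\ip{A_{ij}}{U^k}\Big)^2\ge f_k^2-4p\theta w_k .
\]
Each $A_{ij}$ has rank one and $\|A_{ij}\|_F^2=4\|\bx_i\|^2$. The variables $\xi_{ij}-p$ are independent, with mean zero and variance $p(1-p)$. Corollary \ref{cor:random} now bounds the conditional expectation:
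\begin{equation}\label{eq:gain}
\E\big[f_{k+1}^2\mid\text{past}\big]\ \ge\ \nuc{\bar Z}^2+4p(1-p)w_k\ \ge\ f_k^2+4p(1-p-\theta)\,r^2 .
\end{equation}
Set $f_k=f_T$ for $k>T$. Take expectations in \eqref{eq:gain}, sum over $k<q$, and use $0\le f_k\le\Fm$. For every $q$, we obtain
\[
4p(1-p-\theta)\,r^2\,\E\min\{T,q\}\le(\Fm)^2 .
\]
Letting $q\to\infty$ proves the first inequality. The second follows from \eqref{eq:Fmax}.

Item 2. Since $\V^T$ is empty, $f_T\,S^T_{ij}\,\bx_i^\top\bu_j^T>\theta\|\bx_i\|^2\ge0$ for all $i,j$. Hence $0<f_T\le\Fm$, which gives the margin, and Lemma \ref{lem:local} applies.
\end{proof}

\begin{corollary}[Normalized data]\label{cor:normalized}
Let all samples have unit norm, and let $p=1/2$. With $\theta=0$, L-NGA stops at a local maximizer after at most $Kn^2$ steps in expectation. With $\theta=1/4$, it stops after at most $2Kn^2$ steps in expectation, at a local maximizer $U$ with $|\bx_i^\top\bu_j|>1/(4n\sqrt K)$ for all $i,j$.
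\end{corollary}

The bound depends on the data only through the norms of the samples, so a smoothed bound follows easily.

\begin{corollary}[Perturbed data]\label{cor:smoothed}
Let $d\ge3$ and $\bx_i=\mathbf a_i+\sigma\mathbf g_i$, where $\sigma>0$, the $\mathbf a_i$ are fixed with $\|\mathbf a_i\|\le1$, and the $\mathbf g_i$ are independent standard Gaussian vectors. Let $p=1/2$ and $\theta=0$. Then, even if $S^0$ depends on $X$,
\[
\E T\le 3Kn^3\Big(1+\frac1{d\sigma^2}\Big).
\]
\end{corollary}

\begin{proof}
By Theorem \ref{th:main} and the Cauchy--Schwarz inequality,
\[
\E[T\mid X]\le \frac{K}{r^2}\Big(\sum_l\|\bx_l\|\Big)^2\le Kn\sum_{l,i}\frac{\|\bx_l\|^2}{\|\bx_i\|^2}.
\]
We have $\E\|\bx_l\|^2\le1+d\sigma^2$. A noncentral chi-square variable stochastically dominates the central one, so $\E\|\bx_i\|^{-2}\le1/((d-2)\sigma^2)$. By independence and $d/(d-2)\le3$, each term with $l\ne i$ has expectation at most $3(1+1/(d\sigma^2))$. The terms with $l=i$ equal $1$.
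\end{proof}

\subsection{A deterministic version}

Changing one row of $S$ changes $XS$ by a matrix of rank one. Randomness is therefore unnecessary if the samples are updated one at a time.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
{\bf (Row-wise NGA)} Use steps 1 and 2 of L-NGA. In step 3, flip any nonempty set of entries of $\V^k$ that lie in a single row.
\end{minipage}}
\end{center}

\begin{theorem}[Convergence of row-wise NGA]\label{th:row}
Let the samples be nonzero, $1\le K\le d$ and $0\le\theta<1$. For every $S^0\in\{\pm1\}^{n\times K}$ and every choice of the flips, row-wise NGA stops after at most
\[
\frac{(\Fm)^2}{4(1-\theta)r^2}\le\frac{\kappa^2Kn^2}{4(1-\theta)}
\]
sign changes in total. Its output satisfies item 2 of Theorem \ref{th:main}.
\end{theorem}

\begin{proof}
Suppose that step $k$ flips $q$ entries of row $i$. Then $A=X(S^{k+1}-S^k)$ has rank one, $\|A\|_F^2=4q\|\bx_i\|^2$, and $f_k\ip{U^k}{A}\ge-2q\theta\|\bx_i\|^2$. Lemma \ref{lem:key} gives $f_{k+1}^2\ge f_k^2+4q(1-\theta)r^2$. Summing over $k$ proves the bound. The stopping test is the same as in L-NGA.
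\end{proof}

\begin{remark}
Both proofs use only a lower bound on $f_{k+1}$. The bounds on the number of steps therefore survive if $S^{k+1}$ is afterwards replaced by any $S\in\{\pm1\}^{n\times K}$ with $\nuc{XS}\ge\nuc{XS^{k+1}}$. For example, one may compute a row-wise step together with a full NGA step, or with a PAMe step having arbitrary parameters, and keep the better sign matrix.
\end{remark}

\section{Lower Bounds on the Number of Steps}\label{sec:lower}

\subsection{A nearly quadratic bound for all admissible rules}

Consider a sequence $\{U^k,S^k\}_{k\ge0}$ with $\|S^k\|_\infty\le1$ and $U^k=\PD(XS^k)$. We call it \emph{admissible} if each step has at least one of the following types:
\begin{itemize}
\item[(A)] $\ip{XS^{k+1}}{U^k}\ge\ip{XS^k}{U^k}$;
\item[(B)] $S^{k+1}$ differs from $S^k$ in only one row, and $\nuc{XS^{k+1}}\ge\nuc{XS^k}$.
\end{itemize}
Type (A) covers NGA, $S$-PNGA, and every rule that corrects some subset of the wrong or tied signs, fully or fractionally. In particular it covers L-NGA with $\theta=0$ whenever $XS^0\ne0$. Type (B) covers row-wise NGA and bit flipping, in any order.

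\begin{theorem}[Lower bound for admissible rules]\label{th:lower}
There is an absolute constant $c>0$ with the following property. For every $K\ge1$ there are arbitrarily large $n$, data consisting of $n$ unit vectors in dimension $d=O(K\log n)$, and a matrix $S^0\in\{\pm1\}^{n\times K}$ with $XS^0\neq0$, such that in every admissible sequence starting from $S^0$, the iterate $U^T$ can be a KKT point only if
\[
T\ge\frac{c\,n^2}{K^6\log^2n}.
\]
\end{theorem}

The data will force the iterates to move like a train of about $\log_3n$ gears, each turning three times as fast as the one before it. A small drive prevents the first gear from stopping until it has turned by a fixed angle. The last gear must then travel a long way, while the sum of the squared lengths of the type (A) steps stays bounded.

We first describe a continuous model. Identify $\R^2$ with $\C$, so that $\ip ab={\rm Re}(\bar ab)$. Define
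\[
g(a,b)=\frac1{2\pi}\int_0^{2\pi}\big|\ip{a}{e^{\ii t}}-\ip{b}{e^{3\ii t}}\big|\,dt ,
\]
and, for $\by=(y_0,\ldots,y_m)\in\C^{m+1}$,
\[
\Psi(\by)=\sum_{l=0}^m\Big(|y_l|-\frac12|y_l|^2\Big)+\varepsilon\sum_{l=0}^{m-1}g(y_l,y_{l+1}).
\]
The function $g$ is $1$-Lipschitz in each argument, and $g(e^{\ii s}a,e^{3\ii s}b)=g(a,b)$. Hence $\Psi$ attains its maximum and is invariant under the rotations $y_l\mapsto e^{\ii3^ls}y_l$, $s\in\R$. Below, $\arg$ takes values in $(-\pi,\pi]$.

\begin{lemma}\label{lem:lock}
There is an absolute constant $\varepsilon\in(0,0.01]$ such that, for every $m\geq1$, the inequality $\Psi(\by)\ge\max\Psi-\varepsilon^2$ implies
\begin{equation}\label{eq:lock}
\big||y_l|-1\big|\le0.05\quad(0\le l\le m),\qquad \big|\arg(y_{l+1}/y_l^3)\big|\le0.1\quad(0\le l<m).
\end{equation}
\end{lemma}

\begin{proof}
Put $G(\chi)=g(1,e^{\ii\chi})$. With $s=t-\chi/2$, the integrand becomes $2|\sin s|\,|\sin(2s+\chi/2)|$. The Fourier series $|\sin s|=\frac2\pi\sum_{q\in\mathbb Z}e^{2\ii qs}/(1-4q^2)$ then gives
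\[
G(\chi)=\frac8{\pi^2}\sum_{q\in\mathbb Z}\frac{\cos q\chi}{(1-4q^2)(1-16q^2)} .
\]
All coefficients are positive, so $0$ is the only maximizer of $G$ on $[-\pi,\pi]$. Choose $\varepsilon\in(0,0.01]$ such that $G(0)-G(\chi)>21\varepsilon$ whenever $0.1\le|\chi|\le\pi$.

Let $h=||y_l|-1|$. Replacing $y_l$ by a nearest point of the unit circle increases $\Psi$ by at least $h^2/2-2\varepsilon h$. The increase is at most $\varepsilon^2$, so $h\le5\varepsilon$.

Next let $\chi=\arg(y_{l+1}/y_l^3)$, and multiply $y_{l+1+q}$ by $e^{-\ii3^q\chi}$ for $0\le q<m-l$. Only the term $\varepsilon g(y_l,y_{l+1})$ changes. By the bound on the moduli and the Lipschitz property, it increases by at least $\varepsilon(G(0)-G(\chi)-20\varepsilon)$. Thus $G(0)-G(\chi)\le21\varepsilon$, and so $|\chi|\le0.1$.
\end{proof}

Finitely many samples cannot preserve the rotation invariance exactly. The next lemma bounds the resulting resistance to rotation, independently of the number of samples.

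\begin{lemma}\label{lem:friction}
There is an absolute constant $C_0\ge1$ with the following property. Let $P\not\equiv0$ be a real trigonometric polynomial of degree at most $3$ with $\max|P|\le2$. For $M\ge1$ let $t_q=2\pi q/M$, and let $s_q\in[-1,1]$ satisfy $s_qP(t_q)=|P(t_q)|$. Then $\big|\sum_{q=1}^Ms_qP'(t_q)\big|\le C_0$.
\end{lemma}

\begin{proof}
The derivatives $P'$ and $P''$ are bounded by absolute constants. Put $h=2\pi/M$. If $P$ has no zero in $[t_q,t_{q+1}]$, then
\[
h\,s_qP'(t_q)=|P(t_{q+1})|-|P(t_q)|+O(h^2).
\]
Since $P$ has at most $6$ zeros in a period, at most $12$ intervals remain. On these the same formula holds with error $O(h)$. The differences telescope to zero, and the errors add up to $O(h)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Take $\varepsilon$ from Lemma \ref{lem:lock}, and put
\[
\delta=\frac{\varepsilon^2}{60K^2},\qquad \eta=48K^2\delta,\qquad\text{so that}\quad\eta+12\delta\le\varepsilon^2 .
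\]
Let $N$ be an integer that is sufficiently large in terms of $K$. Let $m$ be the largest integer with
\begin{equation}\label{eq:m}
3^m\le\frac{\delta N}{12C_0}.
\end{equation}

\emph{Step 1: one block of data.} Take the following unit vectors in $\C^{m+1}$. In the first two families, $t$ runs over the points $2\pi q/M$, $q=1,\ldots,M$.
\begin{itemize}
\item For each $0\le l\le m$, the vectors with $e^{\ii t}$ in coordinate $l$ and zeros elsewhere, with $M=\lceil\pi N/2\rceil$.
\item For each $0\le l<m$, the vectors with $(e^{\ii t},-e^{3\ii t})/\sqrt2$ in coordinates $l,l+1$ and zeros elsewhere, with $M=\lceil\sqrt2\,\varepsilon N\rceil$.
\item The drive, which consists of $\lceil\delta N\rceil$ copies of $(1,0,\ldots,0)$.
\end{itemize}
Let $\phi(\by)=\frac1N\sum_{\bx}|\ip{\bx}{\by}|$, where the sum is over these vectors, and let $\Phi(\by)=\phi(\by)-\frac12\|\by\|^2$. Comparing the Riemann sums with their integrals gives
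\[
\Phi(\by)=\Psi(\by)+\delta\,|{\rm Re}\,y_0|+O\Big(\frac1N\sum_l|y_l|\Big),
\]
with an absolute implied constant. Since $m=O(\log N)$, we have $|\Phi-\Psi|\le6\delta$ on the set $\mathcal D=\{\by\mid\max_l|y_l|\le5\}$.

The maximizers of $\Psi$ lie in $\mathcal D$ by Lemma \ref{lem:lock}. So does every $\by$ with $\Phi(\by)\ge\max\Phi-1$. Indeed, at most $2N$ samples involve coordinate $l$, so setting $y_l=0$ increases $\Phi$ by at least $|y_l|^2/2-2|y_l|$, which exceeds $1$ if $|y_l|>5$. It follows that $|\max\Phi-\max\Psi|\le6\delta$. By Lemma \ref{lem:lock} and the choice of $\eta$,
\begin{equation}\label{eq:tube}
\Phi(\by)\ge\max\Phi-\eta\quad\Longrightarrow\quad \by\text{ satisfies \eqref{eq:lock}} .
\end{equation}

Let $\rho=\max_{\|\by\|=1}\phi(\by)$. Then $\max\Phi=\rho^2/2$, and $\rho\ge1$ because $\max\Psi\ge(m+1)/2$. By rotation invariance, $\Psi$ has a maximizer $\by^*$ with $\arg y_0^*=\pi/4$. The number $\rho_*=\phi(\by^*)/\|\by^*\|$ satisfies $\rho_*^2/2\ge\Phi(\by^*)\ge\rho^2/2-12\delta$. Hence
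\begin{equation}\label{eq:start}
\rho(\rho-\rho_*)\le\rho^2-\rho_*^2\le24\delta .
\end{equation}

\emph{Step 2: the full data and the initializer.} Let $K'$ be a power of two with $K\le K'<2K$. Let $W\in\{\pm1\}^{K'\times K}$ consist of $K$ columns of a Hadamard matrix. The data $X$ are $K'$ copies of the block, placed in mutually orthogonal copies of $\C^{m+1}$. Thus
\begin{equation}\label{eq:size}
d=2K'(m+1),\qquad N\le n\le4KN(m+1).
\end{equation}
Put $\lambda=\sqrt{K'}\rho$. For $U\in\st$, each column of $Y=\lambda U$ splits into $K'$ vectors of $\C^{m+1}$. We call these $KK'$ vectors the \emph{blocks} of $Y$. For $\|S\|_\infty\le1$ define the gap
\[
\Delta(U,S)=K\lambda^2-\frac\lambda N\ip{XS}{U}.
\]
By the definition of $\rho$, every column of $XS/N$ has norm at most $\lambda$. Therefore
\begin{equation}\label{eq:close}
\|XS/N-Y\|_F^2\le2\Delta(U,S).
\end{equation}
Moreover,
\begin{equation}\label{eq:blocks}
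\sum_{\text{blocks }\by\text{ of }Y}\big(\max\Phi-\Phi(\by)\big)=K\lambda^2-\frac\lambda NF(U)\le\Delta(U,S).
\end{equation}

Let $U^{\rm in}=W\otimes\by^*/(\sqrt{K'}\|\by^*\|)$, which belongs to $\st$. Let $S^0\in\{\pm1\}^{n\times K}$ be a subgradient at $U^{\rm in}$. Then $\ip{XS^0}{U^{\rm in}}=NK\sqrt{K'}\rho_*>0$, and by \eqref{eq:start},
\[
\Delta_{-1}:=\Delta(U^{\rm in},S^0)=KK'\rho(\rho-\rho_*)\le\eta .
\]

\emph{Step 3: the steps are short.} Consider an admissible sequence. Put $Y_{-1}=\lambda U^{\rm in}$, and for $k\ge0$ put $Y_k=\lambda U^k$, $Z_k=XS^k/N$ and $\Delta_k=\Delta(U^k,S^k)$. Neither type of step decreases $\nuc{XS^k}$, so
\[
\eta\ge\Delta_{-1}\ge\Delta_0\ge\Delta_1\ge\cdots\ge0 .
\]
By \eqref{eq:tube} and \eqref{eq:blocks}, every block of every $Y_k$, $k\ge-1$, satisfies \eqref{eq:lock}. By \eqref{eq:close}, $\sigma_{\min}(Z_k)\ge\lambda-\sqrt{2\eta}\ge\lambda/2$.

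For a step of type (A), Proposition \ref{prop:pd} gives
\[
\Delta_k-\Delta_{k+1}\ge\lambda\ip{Z_{k+1}}{U^{k+1}-U^k}\ge\tfrac14\|Y_{k+1}-Y_k\|_F^2 .
\]
The same holds for the move from $Y_{-1}$ to $Y_0$, which we count as type (A). Hence
\begin{equation}\label{eq:A}
\sum_{\text{type (A)}}\|Y_{k+1}-Y_k\|_F^2\le4\eta\le4\varepsilon^2 .
\end{equation}
For a step of type (B), add the inequalities of Proposition \ref{prop:pd} for $Z_k$ and $Z_{k+1}$. This yields $\ip{Z_{k+1}-Z_k}{U^{k+1}-U^k}\ge\frac\lambda2\|U^{k+1}-U^k\|_F^2$, and so
\begin{equation}\label{eq:B}
\|Y_{k+1}-Y_k\|_F\le2\|Z_{k+1}-Z_k\|_F\le4\sqrt K/N .
\end{equation}
In particular, every step has length at most $0.02$.

\emph{Step 4: the first gear must turn.} Let $U^T$ be a KKT point. We claim that some block $\by$ of $Y_T$ has
\begin{equation}\label{eq:turned}
\arg y_0\notin[\pi/8,3\pi/8]+\pi\mathbb Z .
\end{equation}
Let $XS=U^T\Lambda$, with $\Lambda$ symmetric and $S$ a subgradient at $U^T$. Let $J$ be the skew-symmetric map that acts on each copy of $\C^{m+1}$ by $(J\by)_l=\ii3^ly_l$. Then $\ip{XS}{JY_T}=0$, since a symmetric matrix is orthogonal to a skew-symmetric one. This inner product is the sum, over the blocks $\by$ of $Y_T$, of
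\[
Q(\by)=\sum_{\bx}s_{\bx}\ip{\bx}{J\by}.
\]
Here $\bx$ runs over the samples of Step 1, and $s_{\bx}\in[-1,1]$ is the corresponding entry of $S$, so that $s_{\bx}\ip\bx\by=|\ip\bx\by|$.

Let $\bx(t)$ be one of the at most two families with index $l$, and put $P(t)=\ip{\bx(t)}{\by}$. Since $J\bx(t)=3^l\bx'(t)$, we have $\ip{\bx(t)}{J\by}=-3^lP'(t)$. By \eqref{eq:lock}, $P$ satisfies the assumptions of Lemma \ref{lem:friction}. In view of \eqref{eq:m}, these families together contribute at most $2C_0\sum_{l\le m}3^l\le\delta N/4$ to $Q(\by)$.

If $\by$ violates \eqref{eq:turned}, then ${\rm Re}\,y_0$ and ${\rm Im}\,y_0$ are nonzero and have the same sign. The drive then contributes
\[
-\lceil\delta N\rceil\,|{\rm Im}\,y_0|\le-0.95\sin(\pi/8)\,\delta N<-\delta N/3,
\]
so that $Q(\by)<0$. This cannot hold for all blocks, which proves the claim.

\emph{Step 5: counting the steps.} Follow a block satisfying \eqref{eq:turned} from $Y_{-1}$ to $Y_T$. By \eqref{eq:lock}, a step of length $h\le0.02$ turns each coordinate $y_l$ by an angle of at most $2h\le0.04$ in absolute value. Let $\alpha_l$ be the sum of these signed angles. Initially $\arg y_0\in\pi/4+\pi\mathbb Z$, so $|\alpha_0|\ge\pi/8>0.39$.

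In each step, the turn of $y_{l+1}$ minus three times the turn of $y_l$ is congruent modulo $2\pi$ to the change of $\arg(y_{l+1}/y_l^3)$. Both numbers are at most $0.2$ in absolute value, so they are equal. Summing over the steps and using \eqref{eq:lock}, we get $|\alpha_{l+1}-3\alpha_l|\le0.2$. Hence $|\alpha_{l+1}|-0.1\ge3(|\alpha_l|-0.1)$, and $|\alpha_m|\ge0.29\cdot3^m$. The total length of the steps is therefore at least $0.14\cdot3^m$.

Suppose that $T<9^m$. By \eqref{eq:A} and the Cauchy--Schwarz inequality, the steps of type (A) have total length at most $2\varepsilon\sqrt{T+1}\le2\varepsilon3^m$. By \eqref{eq:B} and \eqref{eq:m}, those of type (B) have total length at most $4\sqrt K\,9^m/N\le\varepsilon3^m$. The sum is at most $0.03\cdot3^m$, a contradiction. Thus
\[
T\ge9^m\ge\Big(\frac{\delta N}{36C_0}\Big)^2 .
\]
The theorem follows from \eqref{eq:size}, the definition of $\delta$, and $m\le\log_3n$.
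\end{proof}

\subsection{Exponential runs without laziness or normalization}

\begin{proposition}\label{prop:exp}
Let $K=1$ and $m\ge0$.
\begin{enumerate}
\item There are $5m+2$ linearly independent samples and an initializer for which both NGA and L-NGA with $\theta=0$ need at least $3^m$ steps to reach a KKT point.
\item There are $10m+4$ unit-norm samples and an initializer for which NGA needs at least $3^m$ steps to reach a KKT point.
\end{enumerate}
\end{proposition}

\begin{proof}
We first construct a positive definite matrix $G$ of order $5m+1$ and a vector $\bb$ such that the iteration $\bs\mapsto\sgn(G\bs+\bb)$, started at $-\mathbf 1$, has the following properties. No argument of $\sgn$ is ever zero. Exactly one sign changes in each of the first $T_m\ge3^m$ steps, after which the iteration rests at $\mathbf 1$. The last coordinate changes only in step $T_m$. For $m=0$, take $G=1$ and $\bb=2$.

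Given $(G,\bb)$, append five signs $t_1,\ldots,t_5$. Let $\be$ be the last of the old coordinate vectors, and put
\[
(\bv_1,\ldots,\bv_5)=(\eta\be,-\bb,-\eta\be,\bb,\eta\be),\qquad(c_1,\ldots,c_5)=(0,M,0,M,0).
\]
With the conventions $t_0=1$ and $t_6=-1$, the new arguments of $\sgn$ are
\begin{align*}
&G\bs+(1-t_2+t_4)\bb+\eta(t_1-t_3+t_5)\be&&\text{for }\bs,\\
&D(t_q+1)+M(t_{q-1}+t_{q+1})+\bv_q^\top\bs+c_q&&\text{for }t_q .
\end{align*}
The linear part of this map is symmetric. Choose $\eta>0$ so that $3\eta$ is less than the absolute value of every argument in the old run. Choose $M>\max_q\|\bv_q\|_1$. Then choose $D>2M$ so large that the linear part is positive definite, which is possible by taking the Schur complement of $G$.

Suppose that $t_1=\cdots=t_{q-1}=1$ and $t_q=\cdots=t_5=-1$. Then all the appended signs other than $t_q$ keep their values. The sign $t_q$ flips at once if $q\in\{2,4\}$. It flips exactly when $\be^\top\bs=1$ if $q\in\{1,5\}$, and exactly when $\be^\top\bs=-1$ if $q=3$. The new run therefore has three phases:
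\begin{itemize}
\item $\bs$ performs the old run from $-\mathbf1$ to $\mathbf1$, and then $t_1$ and $t_2$ flip in turn.
\item The coefficient of $\bb$ is now $-1$, so $\bs$ performs the negative of the old run, from $\mathbf1$ to $-\mathbf1$. Then $t_3$ and $t_4$ flip in turn.
\item $\bs$ performs the old run once more, and then $t_5$ flips.
\end{itemize}
All required properties are preserved, and $T_{m+1}=3T_m+5$.

For item 1, choose $D'>\|\bb\|_1$ so large that $\left(\begin{smallmatrix}G&\bb\\ \bb^\top&D'\end{smallmatrix}\right)$ is positive definite, and write this matrix as $X^\top X$. For $K=1$, NGA is the iteration $\bs\mapsto\sgn(X^\top X\bs)$. Started at $(-\mathbf1,1)$, it keeps the last sign and performs the run above. Only one sign is wrong at each step, so L-NGA with $\theta=0$ must pass through the same states. Since there are no ties, $\bu^k$ is a KKT point only if $X\sgn(X^\top\bu^k)$ is parallel to $X\bs^k$. By linear independence and the fixed last sign, this happens only at the end of the run.

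For item 2, scale these samples to have norm less than one. Replace each $\bx_i$ by the two unit vectors $(\bx_i,\pm\sqrt{1-\|\bx_i\|^2})$, and give both the initial sign of $\bx_i$. The last coordinates cancel in the signed sum. Under NGA the two copies therefore always receive equal signs, and the run of item 1 is repeated, with the same KKT test.
\end{proof}

On the data of item 2, L-NGA with $p=1/2$ and $\theta=0$ needs at most $n^2$ steps in expectation, by Corollary \ref{cor:normalized}. Random flips can thus shorten a run exponentially.

\section{Margins and a Plank Theorem for Orthonormal Frames}\label{sec:plank}

Call $S\in\{\pm1\}^{n\times K}$ \emph{flip-optimal} if no change of a single entry increases $\nuc{XS}$. This is the stopping condition of bit flipping \cite{mark17}.

\begin{theorem}[An a priori margin]\label{th:margin}
Let the samples be nonzero, let $S$ be flip-optimal, and let $U=\PD(XS)$. Then
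\[
S_{ij}\,\bx_i^\top\bu_j\ \ge\ \frac{\|\bx_i\|^2}{\Fm}\qquad\text{for all }i,j,
\]
and $U$ is a FOC point and a local maximizer of \eqref{eq:prob}. Every global maximizer of \eqref{eq:prob} arises in this way.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:key} with $Z=XS$ and $A=-2S_{ij}\bx_i\be_j^\top$. Flip-optimality gives $\nuc{XS}\,S_{ij}\bx_i^\top\bu_j\ge\|\bx_i\|^2$. Since $\nuc{XS}\le\Fm$, the margin follows, and Lemma \ref{lem:local} applies.

If $U$ is a global maximizer, let $S\in\{\pm1\}^{n\times K}$ be a subgradient at $U$. Then $\Fm=\ip{XS}{U}\le\nuc{XS}\le\Fm$. Hence $S$ is flip-optimal, and $U=\PD(XS)$ by Proposition \ref{prop:pd}.
\end{proof}

Giving each pair $(i,j)$ its own weight leads to a geometric statement. An \emph{origin-symmetric open plank} of width $2w$ is a set $\{\bu\in\R^d\mid|\bx^\top\bu|<w\}$, where $\|\bx\|=1$.

\begin{theorem}[Plank theorem for orthonormal frames]\label{th:plank}
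Let $\bx_1,\ldots,\bx_n$ be unit vectors in $\R^d$, and let $1\le K\le d$. Suppose that the numbers $w_{ij}\ge0$ satisfy
\[
\sum_{i=1}^n\Big(\sum_{j=1}^Kw_{ij}^2\Big)^{1/2}\le1 .
\]
Then there are orthonormal vectors $\bu_1,\ldots,\bu_K\in\R^d$ with $|\bx_i^\top\bu_j|\ge w_{ij}$ for all $i,j$.

In particular, if finitely many origin-symmetric open planks have total width at most $2/\sqrt K$, then some $K$ orthonormal vectors lie outside their union. The constant $2/\sqrt K$ is best possible for all $K\le d$.
\end{theorem}

\begin{proof}
Choose $S\in\{\pm1\}^{n\times K}$ to maximize the nuclear norm of $Z=\sum_{i,j}S_{ij}w_{ij}\bx_i\be_j^\top$, and let $U=\PD(Z)$. Grouping the terms by $i$ shows that $\nuc Z\le\sum_i(\sum_jw_{ij}^2)^{1/2}\le1$. Lemma \ref{lem:key}, applied with $A=-2S_{ij}w_{ij}\bx_i\be_j^\top$, gives
\[
\nuc Z\,w_{ij}\,S_{ij}\,\bx_i^\top\bu_j\ge w_{ij}^2 .
\]
Hence $|\bx_i^\top\bu_j|\ge w_{ij}$. The statement about planks is the case $w_{ij}=w_i$.

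For sharpness, Bessel's inequality gives $\min_j|\bx^\top\bu_j|\le1/\sqrt K$ for every unit vector $\bx$ and every $U\in\st$. A single plank of width greater than $2/\sqrt K$ therefore contains a member of every orthonormal $K$-frame.
\end{proof}

\begin{remark}
Applying Bang's lemma to each column separately gives a matrix with the required margins and spectral norm at most one. Its columns can be made orthonormal by adding components orthogonal to the samples, provided that $d\ge{\rm rank}(X)+K$. Theorem \ref{th:plank} needs no such extra dimensions, and for $K=d$ it produces an orthonormal basis.
\end{remark}

\begin{remark}
The margin $1/(n\sqrt K)$ for $n$ unit vectors is optimal up to the factor $\pi/\sqrt2$, for all $n$, $K$ and $d\ge\max\{2,K\}$. To see this, place the samples in a plane at the angles $\pi i/n$, $i=1,\ldots,n$. For any $U\in\st$, some column $\bu_j$ has a projection of length at most $\sqrt{2/K}$ on this plane. Then
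\[
\min_i|\bx_i^\top\bu_j|\le\sqrt{\frac2K}\,\sin\frac\pi{2n}\le\frac{\pi}{\sqrt2\,n\sqrt K}.
\]
So the margin in Corollary \ref{cor:normalized} also has the best possible order.
\end{remark}

\section{Conclusions}\label{sec:con}

Postponing the sign changes of NGA at random gives an algorithm that stops at an exact local maximizer of $L_1$-norm PCA after at most $\kappa^2Kn^2$ steps in expectation, for any number of components and without a rank assumption. On normalized data with $K$ fixed, no admissible rule improves this worst-case bound by more than a factor $O(\log^2n)$, while NGA itself can need exponentially many steps when $K=1$. The rank-one inequality behind the upper bound also determines the order of the margin that can be guaranteed in advance, and gives a sharp plank theorem for orthonormal frames.

Some questions remain open. We have not shown that the factor $K$ in the upper bound is necessary, and we do not know whether the logarithms in the lower bound can be removed. It would also be interesting to have a version of Theorem \ref{th:plank} for angular widths. We conjecture that spherical zones of total angular width at most $2\arcsin(1/\sqrt K)$ can always be avoided by $K$ orthonormal vectors. For $K=1$ this is the zone theorem of Jiang and Polyanskii \cite{jp}.

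\end{document}
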